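# What arm weights lose: episode context with several optimal arms

Claude

*Autonomous unpublished manuscript*

**Abstract** In a multi-armed bandit with episode context, a predictor reduces side information to one weight per arm, and the bandit policy is told nothing else. We ask how much regret this reduction can cost when the side information concerns which arms are optimal. If a single arm is optimal, the cost is known to be a constant factor. We settle the case in which up to $s$ arms may tie. The worst-case cost is a factor $\Theta(s^{1/4})$, independent of the number of arms and the episode length. It falls to $\Theta(\sqrt{\log s})$ when the outcome most favored by the context is a single arm. Against index policies, even those designed with full access to the context, the cost is constant. This characterizes, up to constants, all regret guarantees of order $\sqrt n$ or larger that index policies can give simultaneously for different optimal sets.

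**Keywords** Multi-armed bandits · Episode context · PUCB · Index policies · Pareto regret frontier

## 1 Introduction

A stochastic bandit episode consists of $n$ trials on $K$ arms with payoffs in $[0,1]$. Rosin [9] studied episodes that begin with contextual side information, such as a board position in Go. A predictor maps the context to weights $M_i$, and his policy PUCB uses them to steer exploration. Up to lower-order terms, its regret to an arm $*$ is
$$O\Big(\Big(\sum_i M_i+\frac1{M_*}\Big)\sqrt{n\log n}\Big).$$

This design assumes that $K$ weights carry what the policy needs to know. When exactly one arm is optimal, a theorem of Lattimore [8] supports the assumption. Up to constants and an additive $K$, regret bounds $B_i$ to the individual arms are attainable exactly when $B_i\ge\min\{n,\sum_{j\ne i}n/B_j\}$. Every attainable guarantee thus corresponds to the weights $M_i=\sqrt n/B_i$.

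A Go position, however, often has many winning moves, and context may indicate which moves win *together*. A statement about the set of optimal arms has exponentially many degrees of freedom, while a weight vector has $K$. We ask how much is lost in passing from one to the other.

Earlier work on multiple optimal arms treats their number or proportion, and the cost of not knowing it [5, 6, 14]. There the guarantee depends only on the size of the optimal set, and in [8] the sets are single arms. We allow any family of sets, with a separate guarantee for each. To our knowledge, the adequacy of weights has not been examined in this setting.

**Goals and outline of paper** Section 2 gives a policy under which the weights of good arms add up. It defines the *price of weights* as the factor by which the best such guarantee falls short of a given one. Sections 3 and 4 determine the worst-case price when optimal sets have at most $s$ arms.

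| Guarantee to be matched | Price of weights | Theorems |
|---|---|---|
| Attained by an index policy | $O(1)$ | 2 |
| Attained by any policy | $\Theta(s^{1/4})$ | 3, 5 |
| Any policy, most favored set a single arm | $\Theta(\sqrt{\log s})$ | 3, 6 |
| Any policy, sets nested or disjoint | $O(1)$ | 4 |
| Any policy, all sets equally favored | $O(1)$ | 4 |

By the first row, the losses in the next two rows bind every index policy, however it uses the context. Section 3.5 extends Rosin's square-root rule for choosing weights to distributions over optimal sets.

## 2 Episodes with several optimal arms

### 2.1 Definitions

Fix the context, $K$ and $n$. An *instance* assigns to each arm $i$ a payoff distribution on $[0,1]$ with mean $\mu_i$. Its *optimal set* is the set of arms with the largest mean $\mu_*$. A policy, possibly randomized, pulls arm $i_t$ on trial $t$ and has regret $n\mu_*-E\sum_t\mu_{i_t}$.

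Let $N_i$ be the total number of pulls of arm $i$. For a vector $x$ and a set of arms $S$, write $x(S)=\sum_{i\in S}x_i$, and write $\bar S$ for the complement of $S$.

Let $R_S$ be the supremum of the policy's regret over instances whose optimal set is $S$. A *specification* is a family $\mathcal F$ of nonempty sets with *targets* $r_S\ge1$. A policy *meets* the specification if
$$R_S\le r_S\sqrt n\qquad\text{for all }S\in\mathcal F.$$
The specification expresses what the context says. Plausible optimal sets receive small targets, and sets that are ruled out are omitted. The policy may depend on the whole specification and on $n$.

For weights $M_i\ge0$, define
$$F_M(S)=M(\bar S)+\frac1{M(S)+1/\sqrt n}.$$
The *price of weights* for a specification is
$$\Lambda=\inf_M\ \max_{S\in\mathcal F}\ \frac{F_M(S)}{r_S}.$$

### 2.2 Multi-armed bandit policy PAW

The bound for PUCB credits a set of tied arms only with its largest weight. The policy PAW ("Predictor with Additive Weights", Fig. 1) credits it with the sum.

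> Draw $U_1,\dots,U_K$ independently and uniformly from $[0,1)$. On trial $t$ pull an arm maximizing
> $$\frac{X_i(m_i)+\beta_i(t)}{m_i+1},$$
> where:
> - $m_i$ is the number of earlier pulls of arm $i$;
> - $X_i(m)$ is the sum of its first $m$ payoffs;
> - $\beta_i(t)=\lfloor M_i\sqrt t+U_i\rfloor$ is its budget.
>
> The *fixed-length version* uses $\beta_i(n)$ on every trial.

**Fig. 1** Multi-armed bandit policy PAW

**Theorem 1** *Let $S$ be any nonempty set of arms and let $\mu=\min_{i\in S}\mu_i$. Both versions of PAW satisfy*
$$n\mu-E\sum_{t=1}^n\mu_{i_t}\ \le\ \sqrt n\,M(\bar S)+\min\Big\{n,\frac{4\sqrt n}{M(S)}\Big\}\ \le\ 5\sqrt n\,F_M(S).$$

The set $S$ need not be optimal, so the theorem also covers near ties.

Theorem 1 serves as our yardstick, and its ingredients have precedents. The index is a rounded variant of the AlphaGo Zero selection rule [10], and related indices are analyzed in [11, 13]. Bounds in terms of the total measure of the good arms are known, with logarithmic factors, from work on smoothed regret [7]. The ruin estimate below follows the use of Lundberg's inequality in [4].

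*Proof* Extend each arm's payoffs to an infinite independent sequence, and put
$$L_i(t)=\inf_{m\ge0}\frac{X_i(m)+\beta_i(t)}{m+1},\qquad \xi_t=\Big(\mu-\max_{i\in S}L_i(t)\Big)^+.$$
The winning index on trial $t$ is at least $\mu-\xi_t$. Also $0\le\xi_t\le\mu$, and $\xi_t$ is nonincreasing in $t$.

Let $j\notin S$ be pulled for the last time on trial $t_j$. Its index on that trial gives $X_j(N_j)+\beta_j(n)\ge(\mu-\xi_{t_j})N_j$. Hence
$$\mu N_j-X_j(N_j)\le\beta_j(n)+\sum_{t:\,i_t=j}\xi_t.$$
Pulls of arms in $S$ have expected payoff at least $\mu$, and $E\beta_j(n)=M_j\sqrt n$. So the left side of the theorem is at most $\sqrt nM(\bar S)+\sum_tE\xi_t$.

To bound $E\xi_t$, fix $0<\epsilon<\mu$ and set $y=\mu-\epsilon$, $c=1-y$ and $\theta=\epsilon/c\le1$. A payoff $x$ of an arm $i\in S$ has $E(1-x)\le c(1-\theta)$. Therefore
$$Ee^{\theta(1-x)}\le\exp\big(c(1-\theta)(e^\theta-1)\big)\le e^{c\theta},$$
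and $\exp(\theta(my-X_i(m)))$ is a supermartingale in $m$.

Condition on the budget $\beta=\beta_i(t)$. If $\beta\ge1$, the event $L_i(t)<y$ requires $my-X_i(m)>\beta-y\ge c\beta$ for some $m$. By the maximal inequality it has probability at most $e^{-\epsilon\beta}$. This bound is trivial for $\beta=0$. Averaging over $U_i$ gives
$$\Pr\{L_i(t)<y\}\le\exp\big(-M_i\sqrt t\,(1-e^{-\epsilon})\big)\le e^{-\epsilon M_i\sqrt t/2}.$$
These events are independent across arms, so $\Pr\{\xi_t>\epsilon\}\le e^{-\epsilon M(S)\sqrt t/2}$. Thus $E\xi_t\le\min\{1,2/(M(S)\sqrt t)\}$. The larger budgets of the fixed-length version satisfy the same estimate.

Summing over $t$ proves the first inequality. The second follows from $\min\{a/x,b/y\}\le(a+b)/(x+y)$. □

*Remark 1* For $S=\{i\}$ the proof uses no independence between payoffs, once the infimum is restricted to $m\le N_i$. It suffices that each payoff of arm $i$ has conditional mean at least $\mu$, given the past and the $U_j$. The other payoffs may be arbitrary in $[0,1]$.

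## 3 Obtaining weights from a policy

Throughout this section a policy meets a specification, and we construct weights that nearly do the same.

### 3.1 Exploration forced by a target

**Notation** Call $S\in\mathcal F$ *active* if $r_S\le\sqrt n/40$. Its *demand* $d_S$ is the largest of $1,2,4,\dots$ that does not exceed $\sqrt n/(40r_S)$. Thus
$$\frac{\sqrt n}{80r_S}\le d_S\le\frac{\sqrt n}{40r_S}.\tag{1}$$
Let $E_0$ denote expectation when every arm is Bernoulli with mean $1/2$.

**Lemma 1** *Let $A\ge20$. Suppose that $b\ge0$ satisfies $b(S)\ge d_S$ for all active $S$, and $b(\bar S)\le Ar_S\sqrt n$ for all $S\in\mathcal F$. Then $\Lambda\le2\sqrt{80A}$.*

*Proof* Take $M=\sqrt{80/(An)}\;b$. Then $M(\bar S)\le\sqrt{80A}\,r_S$. For active $S$, (1) gives $1/M(S)\le\sqrt{80A}\,r_S$. For the other sets, the second term of $F_M(S)$ is at most $\sqrt n<40r_S\le\sqrt{80A}\,r_S$. □

The next lemma is a multiplicative form of the usual change of measure [3].

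**Lemma 2** *Let $k\ge1$ be an integer. Consider two Bernoulli instances with means in $[1/4,3/4]$ that differ only on $S$, by at most $1/(5\sqrt k)$ per arm. Their expectations $E$ and $E'$ of $T=\min\{N(S),k\}$ satisfy*
$$\tfrac14ET\le E'T\le\tfrac94ET.$$

*Proof* Let $P$ and $P'$ be the laws of the history, stopped at the $k$th pull in $S$ or at trial $n$. The chain rule, with $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, gives $\mathrm{KL}(P\|P')\le\frac{16}{75k}ET$. By the triangle inequality in $\ell_2$,
$$\big(\sqrt{E'T}-\sqrt{ET}\big)^2\le k\sum_h\big(\sqrt{P'(h)}-\sqrt{P(h)}\big)^2\le k\,\mathrm{KL}(P\|P')\le\tfrac14ET.\qquad□$$

**Lemma 3** *Let $S$ be active. Consider a Bernoulli instance with means in $[1/4,1/2]$, in which the arms of $S$ share a mean of at least $1/2-1/(10d_S)$. Then*
$$E\min\{N(S),d_S^2\}\ge\tfrac29d_S^2.$$

*Proof* Suppose not, and raise the means in $S$ by $1/(5d_S)$. The optimal set becomes $S$, and every other arm is worse by at least $1/(10d_S)$. By Lemma 2 and Markov's inequality, $N(S)<d_S^2\le n/2$ now holds with probability above $1/2$. The regret therefore exceeds $n/(40d_S)\ge r_S\sqrt n$, a contradiction. □

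### 3.2 Index policies

An *index policy* begins by choosing, for each arm $i$, a function $I_i$ of that arm's sequence of payoffs, nondecreasing in each payoff. The choice may depend on the specification and on $n$, and may be jointly random. Each trial pulls the arm with the largest current index, with ties broken in a fixed order.

Examples are MOSS [2], Unbalanced MOSS [8], the fixed-length version of PAW, and PUCB with $t$ replaced by $n$.

**Theorem 2** *If an index policy meets a specification, then $\Lambda\le170$.*

Together, Theorems 1 and 2 characterize what index policies can do. Up to absolute constants, one of them meets the targets $r_S$ if and only if some weight vector has $F_M(S)\le r_S$ for all $S\in\mathcal F$.

The proof uses one property of index policies. We derive it from the running minimum of the index, a device familiar from the theory of Gittins indices [12].

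**Lemma 4** *Under an index policy on Bernoulli arms, lowering the means of arms other than $i$ cannot decrease $\Pr\{N_i\ge k\}$.*

*Proof* Fix the index functions and all payoff sequences. Let $\theta$ be the least index that arm $i$ has before its $k$th pull. For $j\ne i$, let $T_j\in\{0,1,\dots,\infty\}$ be the least number of pulls after which arm $j$ would lose to arm $i$ at index $\theta$.

Arm $j$ cannot exceed $T_j$ pulls before the $k$th pull of $i$. It must also have reached $T_j$ pulls when $i$ is pulled at index $\theta$. So $N_i\ge k$ exactly when $k+\sum_{j\ne i}T_j\le n$. Lowering the payoffs of arm $j$ cannot increase $T_j$, and the monotone coupling of Bernoulli sequences completes the proof. □

*Proof of Theorem 2* We read the weights from the policy's behavior when all arms tie:
$$b_i=\frac92\max_{1\le k\le n}\frac{E_0\min\{N_i,k\}}{\sqrt k}.$$
For active $S$, taking $k=d_S^2$ and applying Lemma 3 gives
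$$b(S)\ge\frac9{2d_S}E_0\min\{N(S),d_S^2\}\ge d_S.$$

Let $k_i$ attain the maximum in $b_i$, and put $\delta_i=1/(5\sqrt{k_i})$. For $S\in\mathcal F$, consider the Bernoulli instance with mean $1/2$ on $S$ and mean $1/2-\delta_i$ for each $i\notin S$. Its optimal set is $S$.

Fix $i\notin S$. Starting from the instance in which all arms tie, lower arm $i$ and apply Lemma 2. Then lower the other arms outside $S$ and apply Lemma 4. This yields
$$EN_i\ge\tfrac14E_0\min\{N_i,k_i\}=\frac{b_i\sqrt{k_i}}{18}.$$
Hence $r_S\sqrt n\ge\sum_{i\notin S}\delta_iEN_i\ge b(\bar S)/90$. Apply Lemma 1 with $A=90$. □

### 3.3 Arbitrary policies

A general policy can use the payoffs of one arm to avoid another, so Lemma 4 may fail. The next theorem bounds what such a policy gains.

**Theorem 3** *Suppose that some policy meets a specification whose sets have at most $s$ arms. Let $S_0$ be a set with the smallest target $r_0$. Then*
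$$\Lambda\le240\sqrt{\log_2(2s)}+44\,\frac{|S_0|^{1/4}}{\sqrt{r_0}}\le340\,s^{1/4}.$$

**Outline of proof** We cover all demands with a vector $b$ of small total mass. There are two kinds of sets.

- **Sets meeting $S_0$.** The policy can test these at no cost when $S_0$ is optimal, and only the episode length limits it. They produce the fourth root.
- **Sets disjoint from $S_0$.** Testing these is costly, but only when the gaps of their arms match their demands. Overlapping sets may call for different gaps, and resolving this conflict produces the logarithm.

A *fractional packing* assigns numbers $y_S\ge0$ to sets so that $\sum_{S\ni i}y_S\le1$ for every arm $i$.

**Lemma 5** *Let $T\in\mathcal F$, and let $y$ be a fractional packing of active sets disjoint from $T$. Suppose that intersecting sets in its support have equal demands. Then $\sum_Sy_Sd_S\le45r_T\sqrt n$.*

*Proof* Use Bernoulli arms with mean $1/2$ on $T$, mean $1/2-1/(10d_S)$ on each $S$ in the support, and mean $1/4$ elsewhere. The hypothesis makes this consistent, and the optimal set is $T$. By the packing constraints and Lemma 3,
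$$r_T\sqrt n\ge\sum_i\big(\tfrac12-\mu_i\big)EN_i\ge\sum_Sy_S\frac{EN(S)}{10d_S}\ge\frac1{45}\sum_Sy_Sd_S.\qquad□$$

*Proof of Theorem 3* Start with $b=0$.

**Sets meeting $S_0$** Put $h=\sqrt{n/|S_0|}$. Add $h$ to $b_i$ for each $i\in S_0$, and add $\frac92E_0N_i/h$ to every $b_i$. The first addition covers the demands $d_S\le h$ of sets meeting $S_0$. By Lemma 3, the second gives $b(S)\ge d_S^2/h$, which covers all demands $d_S>h$. The mass added is $\frac{11}2\sqrt{|S_0|n}$.

**Sets disjoint from $S_0$** Let $J=\lfloor2\log_2(2s)\rfloor$. Divide the active sets disjoint from $S_0$ into $J$ classes according to $\log_2d_S$ modulo $J$. Within a class, distinct demands differ by a factor of at least $s^2$.

Treat each class separately, beginning with no arms marked. Go through its demands $d$ in decreasing order. At each one, consider the sets of demand $d$ that contain no marked arm. Let $\tau_d$ be the largest value of $\sum_Sy_S$ over fractional packings of these sets, and choose an extreme point $y^d$ that attains it.

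The total load of $y^d$ over all arms is at most $s\tau_d$, so at most $s\tau_d$ packing constraints are tight. An extreme point has no more positive coordinates than tight packing constraints. The sets in the support of $y^d$ therefore contain at most $s^2\tau_d$ arms. Mark those arms, and add $d/s^2$ to $b_i$ for each of them.

By linear programming duality, some $x\ge0$ of total mass $\tau_d$ has $x(S)\ge1$ for every set considered at this step. Add $dx$ to $b$. In all, the step adds mass at most $2d\tau_d$.

Every set $S$ in the class is now covered. Either it was considered at step $d_S$, or it contains an arm marked at a step $d\ge s^2d_S$.

The supports of different $y^d$ use disjoint sets of arms. So Lemma 5 applies to $\sum_dy^d$ with $T=S_0$, and gives $\sum_dd\tau_d\le45r_0\sqrt n$. Each class thus adds mass at most $90r_0\sqrt n$.

**Total mass** The final $b$ covers all demands and has mass at most $Ar_0\sqrt n$, where
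$$A=180\log_2(2s)+6\sqrt{|S_0|}/r_0.$$
Since $r_0\le r_S$ for every $S\in\mathcal F$, Lemma 1 gives the first inequality. The second uses $\log_2(2s)\le1.51\sqrt s$. □

### 3.4 Additional cases with constant price

Let $\tau=\min\{\sum_ix_i:\ x\ge0,\ x(S)\ge1\text{ for all }S\in\mathcal F\}$ be the fractional hitting number of $\mathcal F$.

**Theorem 4** *Suppose that some policy meets a specification.*

*(a) If any two sets of $\mathcal F$ are nested or disjoint, then $\Lambda\le122$.*

*(b) If all targets equal $r$, then $\Lambda\le340$ and $r\ge\min\{\sqrt n,\sqrt\tau\}/170$. Conversely, PAW meets the common target $5\sqrt\tau$.*

By (b), knowing only that the optimal set lies in $\mathcal F$ gives minimax regret $\Theta(\min\{n,\sqrt{\tau n}\})$, once $n$ and $\tau$ exceed an absolute constant.

*Proof* (a) Start with $b=0$ and go through the active sets in order of increasing size. Whenever $b(S)<d_S$, add the difference to one arm of $S$, and call $S$ *filled*. For a filled $S$, the additions made for $S$ and its subsets total $d_S$.

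Fix $T\in\mathcal F$. Mass outside $T$ comes from filled sets that contain $T$ or are disjoint from it. Those containing $T$ form a chain, so they contribute at most the demand of the largest, which is below $\sqrt n$. Among those disjoint from $T$, the maximal ones are pairwise disjoint, so Lemma 5 bounds the contribution by $45r_T\sqrt n$. Apply Lemma 1 with $A=46$.

(b) If $r>\sqrt n/40$, the choice $M=0$ shows that $\Lambda\le40$, and the bound on $r$ holds. Otherwise all sets have the same demand $d$. By Lemma 3 the vector $b_i=\frac92E_0N_i/d$ covers it, and by (1) its mass is at most $360r\sqrt n$. Lemma 1 gives $\Lambda\le340$. The vector $b/d$ shows that $\tau\le28800\,r^2$.

For the converse, apply Theorem 1 with $M=x/\sqrt\tau$, where $x$ attains $\tau$. □

### 3.5 Probability distribution over sets of arms

Suppose that the context supplies the distribution of the optimal set $G$, and that the environment is otherwise adversarial. A policy's expected regret is then $V=E[R_G]$. Define
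$$W=\inf_{M\ge0}E\,F_M(G).$$

**Corollary 1** *PAW with weights $M$ has $V\le5\sqrt n\,EF_M(G)$. Every index policy has $V+\sqrt n\ge\sqrt n\,W/170$. If $|G|\le s$, every policy has $V+\sqrt n\ge\sqrt n\,W/(340s^{1/4})$.*

*Proof* Use Theorem 1, and then Theorems 2 and 3 with targets $r_S=1+R_S/\sqrt n$. □

The problem defining $W$ is convex. At a minimizer, each arm of positive weight satisfies
$$\Pr\{i\notin G\}=E\left[\frac{\mathbf 1\{i\in G\}}{(M(G)+1/\sqrt n)^2}\right].$$
If $G=\{i\}$ with probability $P_i<1$, this reads $M_i+1/\sqrt n=\sqrt{P_i/(1-P_i)}$, essentially the square-root rule of [9]. With ties, the weights depend on the joint distribution of the optimal arms.

## 4 Examples

Two examples show that both terms of Theorem 3 are needed. If an index policy meets the targets $\alpha r_S$ with $\alpha\ge1$, Theorem 2 gives $\alpha\ge\Lambda/170$. So each example also separates general policies from all index policies.

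### 4.1 Rows or columns

Arrange $2s$ arms in two rows and $s\ge2$ columns. The context says that the optimal set is probably a row, and is otherwise a column.

**Theorem 5** *Give each row the target $5$ and each column the target $5\sqrt s$. Some policy meets this specification, and $\Lambda\ge s^{1/4}/10$ for all $n\ge s^{3/2}$.*

*Proof* We let two learners choose one coordinate each, an idea used for dueling and factored bandits [1, 15]. One copy of PAW chooses the row, with both weights equal to $1$. Another chooses the column, with all weights equal to $1/\sqrt s$. Both receive the payoff of the resulting arm.

If a row is optimal, choosing it yields conditional mean $\mu_*$ whichever column is chosen. Remark 1, applied to the first copy, bounds the regret by $5\sqrt n$. If a column is optimal, the same argument for the second copy gives $5\sqrt{sn}$.

Now let $M$ have total mass $Z$. If $Z\ge s^{1/4}$, some row $S$ has $F_M(S)\ge M(\bar S)\ge s^{1/4}/2$. Otherwise some column has $M(S)+1/\sqrt n\le2s^{-3/4}$, and so $F_M(S)\ge s^{3/4}/2$. □

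The gap persists in the setting of Section 3.5. Let $G$ be a uniformly random column with probability $1/(2\sqrt s)$, and a uniformly random row otherwise. The policy above has $V\le8\sqrt n$. By Jensen's inequality, every $M$ has
$$EF_M(G)\ge\frac Z4+\frac1{2\sqrt s\,(Z/s+1/\sqrt n)}\ge\frac{s^{1/4}}4.$$

### 4.2 A favored arm and a tree of alternatives

The last policy explores columns at no cost inside an optimal row. A single favored arm offers no such opportunity, yet the price remains unbounded.

Fix $L\ge1$. Take the nodes at depths $L+1,\dots,2L$ of the complete tree with four children per node, and let $a(v)$ be the depth of node $v$. The arms are a favored arm $0$ and one arm $(u,v)$ for each pair of these nodes in which $u$ is an ancestor of $v$ or equals $v$. Let $S_v$ be the set of arms whose pair includes $v$. Then $|S_v|\le s=4^L$, and each arm lies in at most two of these sets.

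**Theorem 6** *Give $\{0\}$ the target $42$ and each $S_v$ the target $17\cdot4^{a(v)}$. For even $n\ge2s^4$, some policy meets this specification, and $\Lambda\ge\sqrt L/51$.*

The policy is shown in Fig. 2. It tests a node using an arm shared with an ancestor. Either such tests are cheap, or their cost is evidence against the ancestor, which then needs no test of its own.

> A *probe* of an arm pulls that arm and then arm $0$. Its *score* is the first payoff minus the second.
>
> Run one round for each $D=1,2,4,\dots$ with $D\le\sqrt n$, and afterwards pull arm $0$. In round $D$, put $d_v=D4^{-a(v)}$ and declare the nodes with $d_v\ge1$ alive. Visit the nodes in order of decreasing depth. At each node $v$ that is still alive:
>
> 1. Let the *host* $u$ be the shallowest living node among $v$ and its ancestors. Its *offset* is $g=a(v)-a(u)$.
> 2. *Test* $v$: probe $(u,v)$ until the number $N$ and total score $X$ of these probes satisfy $X\le N/d_v-d_v$. Then kill $v$.
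> 3. If $g\ge1$, let $N'$ and $X'$ be the number and total score of all probes hosted by $u$ at offset $g$ in this round. Kill $u$ if $X'\le-2^{-g}d_u-2g\,2^gN'/d_u$.
>
> If the total score of all probes ever reaches $L\sqrt n$, raise an *alarm*. From then on run PAW afresh, with weight $1$ on arm $0$, weight $4^{-a(v)}$ on each arm $(v,v)$, and weight $0$ elsewhere.

**Fig. 2** A policy that shares tests between sets

*Proof* We use two facts. First, scores lie in $[-1,1]$ and $d_v\ge1$. So throughout a test, including its last probe,
$$X\ge N/d_v-3d_v.\tag{2}$$
Second, let $Y_N$ be a sum of $N$ successive scores minus their conditional means. Hoeffding's lemma and the maximal inequality give
$$\Pr\{Y_N\le-x-\theta N\text{ for some }N\}\le e^{-2x\theta}\tag{3}$$
for $x,\theta>0$, and the same holds for $-Y_N$.

**Regret when arm $0$ is optimal** Scores have nonpositive means, and the regret of probing is minus the expected total score. By (2), each test of a node $v$ has conditional expected length at most $3d_v^2$ probes.

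Fix a round. Let $p_{u,g}$ be the probability that $u$ hosts a test at offset $g\ge0$. There are at most $4^g$ such tests, each with $d_v=4^{-g}d_u$. Their total length $N'$ therefore satisfies
$$EN'\le3\cdot4^{-g}d_u^2\,p_{u,g}.$$
The node $u$ was alive before the last of these tests, and by (2) that test scores at least $-3\cdot4^{-g}d_u$. So whenever such tests occur, their total score satisfies
$$X'\ge-4\cdot2^{-g}d_u-2g\,2^gN'/d_u.$$
Hence $-EX'\le(4+6g)2^{-g}d_u\,p_{u,g}$.

For a fixed $g$, no host is a proper ancestor of another. Indeed, the ancestors of $u$ are dead when $u$ hosts, and their own tests at offset $g$ would be at smaller depth, and so would come later. Kraft's inequality gives $\sum_ud_up_{u,g}\le D$. The round thus costs at most
$$D\sum_{g\ge0}(4+6g)2^{-g}=20D,$$
and all rounds together cost at most $40\sqrt n$.

There are at most $n/2$ probes. By (3) with $x=L\sqrt n/2$ and $\theta=L/\sqrt n$, an alarm has probability at most $e^{-L^2}$. By Theorem 1 it costs at most $(L+4)\sqrt n$. The total regret is at most $42\sqrt n$.

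**Regret when $S_v$ is optimal** Put $\Delta=\mu_*-\mu_0$ and $a=a(v)$. Let $T\le n$ be the number of trials played before any alarm. The numbers $d_w$ sum to at most $2L\sqrt n$ over all nodes and rounds. By (2), the total score is therefore at least $-6L\sqrt n$. So the regret of these $T$ trials is at most $\Delta\,ET+6L\sqrt n$.

Let $\hat D$ be the least power of two whose round is not completed. We claim that $T\le\hat D\sqrt n$. This is immediate if $\hat D>\sqrt n$. Otherwise all $T$ trials belong to probes in rounds up to $\hat D$. The total score is at most $L\sqrt n+1$, so summing (2) over all tests gives $\sum N/d_w\le8L\sqrt n$. Since every $d_w\le4^{-L-1}\hat D$,
$$T=2\sum N\le16L\,4^{-L-1}\hat D\sqrt n\le\hat D\sqrt n.$$

Let $D_1$ be the least power of two with $D_1\ge3\cdot4^a/\Delta$. In a round $D\ge D_1$, the node $v$ starts alive, and every probe involving it has mean score $\Delta\ge3/d_v$. By (3), its own test kills it with probability at most $e^{-4}$. Step 3 kills it at offset $g$ with probability at most $e^{-4g}$. A round is completed only if $v$ is killed, so this has conditional probability below $1/4$.

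It follows that $\Pr\{\hat D\ge2^jD_1\}\le4^{-j}$, and so $E\hat D\le2D_1\le12\cdot4^a/\Delta$. By Theorem 1, the regret after an alarm is at most $(L+1+4\cdot4^a)\sqrt n$. The total is at most
$$(16\cdot4^a+7L+1)\sqrt n\le17\cdot4^a\sqrt n.$$

**Price of weights** Let $Z$ be the total weight outside arm $0$. If $Z\ge\sqrt L$, then $F_M(\{0\})\ge\sqrt L$. Otherwise, since there are at most $\frac43s^2\le\sqrt n$ nodes,
$$\sum_v\big(M(S_v)+1/\sqrt n\big)\le2Z+1\le3\sqrt L.$$
As $\sum_v4^{-a(v)}=L$, some node has $F_M(S_v)\ge4^{a(v)}\sqrt L/3$. In either case some target is exceeded by a factor of at least $\sqrt L/51$. □

## 5 Discussion

When context concerns which arms are optimal, one weight per arm captures the worst-case guarantees of every index policy up to a constant factor. Other policies can do better only when candidate optimal sets overlap without being nested, and are also unequally favored. Their advantage is at most of order $s^{1/4}$, or $\sqrt{\log s}$ when a single arm is most favored, and both orders are attained.

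The results concern targets of at least $\sqrt n$, and the constants have not been optimized. Theorem 2 applies to any policy with the property in Lemma 4. We have not established that property for indices that change with the trial number, as in the original PUCB. Such policies are covered by Theorems 3 and 4.

An open question is whether a slightly richer predictor removes the loss. In Section 4.1 it was enough to keep two weight vectors and choose an arm consistent with both. Is there a general representation of this kind, of size polynomial in $K$, that matches every attainable specification up to logarithmic factors?

## References

1. Ailon, N., Karnin, Z., Joachims, T.: Reducing dueling bandits to cardinal bandits. In: ICML (2014)
2. Audibert, J.Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. In: COLT (2009)
3. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. **32**(1), 48–77 (2002)
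4. Bayati, M., Hamidi, N., Johari, R., Khosravi, K.: Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. In: NeurIPS (2020)
5. de Heide, R., Cheshire, J., Ménard, P., Carpentier, A.: Bandits with many optimal arms. In: NeurIPS (2021)
6. Ji, K., Di, Q., Zhao, Q., Zhao, H., Gu, Q.: Bandits with multiple optimal arms: minimax regret and non-adaptivity. arXiv:2609.38659 (2026)
7. Krishnamurthy, A., Langford, J., Slivkins, A., Zhang, C.: Contextual bandits with continuous actions: smoothing, zooming, and adapting. J. Mach. Learn. Res. **21** (2020)
8. Lattimore, T.: The Pareto regret frontier for bandits. In: NIPS (2015). arXiv:1511.00048
9. Rosin, C.D.: Multi-armed bandits with episode context. Ann. Math. Artif. Intell. **61**, 203–230 (2011)
10. Silver, D., et al.: Mastering the game of Go without human knowledge. Nature **550**, 354–359 (2017)
11. Simchi-Levi, D., Zheng, Z., Zhu, F.: A simple and optimal policy design for online learning with safety against heavy-tailed risk. In: NeurIPS (2022)
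12. Weber, R.: On the Gittins index for multiarmed bandits. Ann. Appl. Probab. **2**(4), 1024–1033 (1992)
13. Zhou, K., Li, M.L., Wang, K.: The greedy advantage in finite-horizon bandits. arXiv:2607.29375 (2026)
14. Zhu, Y., Nowak, R.: On regret with multiple best arms. In: NeurIPS (2020). arXiv:2006.14785
15. Zimmert, J., Seldin, Y.: Factored bandits. In: NeurIPS (2018)
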